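\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\QR}{\mathbb Q}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sampling time of vertex-weighted exponential\\ random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exponential random graphs are fitted to data by simulation, and in applications their vertices carry real-valued attributes. Local Markov chains are slow at low temperature, which leaves open whether some other method is fast. We show that in general none is, and that the cost is governed by the dimension $d$ of the vertex weights. Under the randomized exponential time hypothesis, for each $d\ge10$ a fixed model built from edges and two-stars, with polynomial coefficients, cannot be sampled on $n$ vertices in time $\exp((\log n)^{d-8-\varepsilon})$. This exponent is sharp up to an additive constant: every model with analytic coefficients can be sampled exactly in time $\exp((\log n)^{d+O(1)})$, for parameters of any sign and for observed or random weights. The same bounds hold for approximating the partition function. Finally, a single threshold term in the edge coefficient makes both tasks NP-hard.
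\end{abstract}

\maketitle

\section{Introduction}
\label{intro}
Exponential random graph models describe a network through a few subgraph counts. Nearly every use of them requires samples from the model or the value of its normalizing constant. For non-negative parameters, Bhamidi et al.\ \cite{BBS} showed that the Glauber dynamics is fast at high temperature and that all local chains are exponentially slow at low temperature. DeMuse, Easlick and Yin \cite{DEY} attached weights to the vertices, in order to tell influential members of a network from ordinary ones, and found the same picture for weights in $\{0,1\}$. See also \cite{DY} \cite{SMZ}. They suggested that better designed moves might escape the low temperature traps. They also proposed more realistic models, with graded weights, several attributes per vertex, and ties governed by a threshold.

Slow mixing concerns one family of algorithms, and it can sometimes be circumvented. Bresler et al.\ \cite{BNN} sample the unweighted model with non-negative, non-critical parameters by starting the chain in the correct well, and Fang et al.\ \cite{FLW} obtain a related result for the two-star model with a fixed number of edges. Mean-field approximations \cite{CD} \cite{CDe}, which extend to vertex attributes \cite{MZ}, determine the logarithm of the normalizing constant up to $o(n^2)$. An obstruction to all algorithms was found by Bannister et al.\ \cite{BDE}, but their instances give each pair of vertices its own parameter, of size polynomial in $n$. That result does not apply to a fixed model with bounded parameters whose only input is a few numbers per vertex. We determine the cost of sampling in this setting. It is neither polynomial nor exponential, and it is set by the number of attributes.

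\subsection{The model}
\label{model}
Let $E$ be the set of pairs in $[n]=\{1,\dots,n\}$. We identify $x\in\mathbb C^E$ with a symmetric matrix with zero diagonal, so that graphs are the elements of $\{0,1\}^E$. Vertex $i$ carries a weight $w_i\in[-1,1]^d$.

\begin{definition}
\label{def}
A model of dimension $d$ is a finite list of simple graphs $F$, each with a bounded real coefficient function $\alpha_F$ on $([-1,1]^d)^{V(F)}$. An instance consists of $n$ and finitely supported laws $\nu_1,\dots,\nu_n$ on $[-1,1]^d$. Its Hamiltonian and Gibbs measure are
\begin{gather}
H(w,x)=\sum_F n^{2-|V(F)|}\sum_{\phi:V(F)\to[n]}\alpha_F\big((w_{\phi(a)})_{a\in V(F)}\big)\prod_{ab\in E(F)}x_{\phi(a)\phi(b)},\\
\pi(w,x)=Z^{-1}\exp(H(w,x))\,\nu(w),\qquad \nu(w)=\prod_i\nu_i(w_i).
\end{gather}
\end{definition}

The weights are called observed if every $\nu_i$ is a point mass. General laws give a joint model for attributes and ties, as in \cite{FH}. Constant coefficients give the standard models of \cite{CD}. The Hamiltonian of \cite{DEY} involves the weights alone and has size $O(n)$. It arises from edgeless graphs $F$ when one coordinate of the weights is frozen at $1/n$.

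A model is analytic if each $\alpha_F$ is holomorphic on a complex neighborhood of its domain. It has order $M$ if at most $M$ of its graphs have two or more edges, and each of these has at most $M$ vertices and a coefficient that is bounded by $M$, is $M$-Lipschitz in the supremum norm, and involves only the first $M$ coordinates of each weight. Every analytic model has some order. The order measures the dependence between edges and places no restriction on the edge coefficient.

\subsection{Sampling time}
The model is fixed and the instance is the input. We assume that the atoms and masses of the $\nu_i$ are rational and occupy $n^{O(1)}$ bits, and that each $\alpha_F$ can be evaluated in time polynomial in the precision and the length of the argument. In analogy with the mixing time, a randomized algorithm is said to sample the model if, on every instance, its output is within total variation distance $1/4$ of $\pi$. It need not be a Markov chain.

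Lower bounds for arbitrary algorithms require a complexity assumption. We use the randomized exponential time hypothesis (ETH): for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma \cite{IPZ} and the standard linear-size reduction through not-all-equal satisfiability \cite{Pap}, ETH implies that the size of the maximum cut of a multigraph with $K$ edges cannot be found in randomized time $2^{o(K)}$.

\subsection{Complexity classification}
\label{class}
Our main result is that, under ETH, the worst sampling time among analytic models of dimension $d$ and of a fixed, sufficiently large order is
\begin{equation}
\exp\big((\log n)^{d+O(1)}\big),
\end{equation}
where the $O(1)$ is bounded above and below independently of $d$. The lower bound, Theorem \ref{slowthm}, uses only edges and two-stars and observed weights. It applies even to estimating $\log Z$ within $n^{2-\gamma}$, for any $\gamma>0$. The matching upper bound, Theorem \ref{fastthm}, is unconditional and makes no assumption on the phase. Theorem \ref{thresh} shows that it fails for a threshold rule, where sampling is NP-hard.

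The exponent has a simple explanation. At precision $n^{-O(1)}$, an analytic function distinguishes about $\log n$ values of each coordinate. In Sections \ref{reveal} and \ref{fast} we show that the Gibbs measure is accordingly controlled by $(\log n)^{d+O(1)}$ moments, which can be enumerated. In Section \ref{slow} we show that this much resolution really is present, even when the coefficients are polynomials of bounded degree. The logistic dependence of an edge on its field produces all higher powers of the weights, and finite differences turn these powers into an arbitrary spin glass on a grid of side $(\log n)^{1-o(1)}$. Section \ref{threshold} adapts the construction to threshold rules.

Several ingredients have precedents. Removing unstable directions with auxiliary Gaussian variables is the Hubbard--Stratonovich method, used for sampling in \cite{KLR}, and \cite{EG} decomposes exponential random graphs into approximate block models. Partitions defined by a few random vertices come from weak regularity \cite{FK} \cite{LS}. Gaussian corrections to maximum entropy appear in \cite{BH}, sequential importance sampling of graphs in \cite{BlD}, Taylor truncation at logarithmic degree in \cite{Barv}, and enumeration by moments in \cite{DP}. The hardness of spin glasses on grids goes back to Barahona \cite{Bar}, and our wiring is a simple form of that in \cite{dB}.

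\section{Revealing the edges}
\label{reveal}
We begin with nearly concave Hamiltonians, for which the edges can be generated one at a time. For a list $\ff=(f_1,\dots,f_k)$ in $E$, let $V(\ff)$ be the union of its entries, let $r(\ff)$ be $k$ minus the number of distinct entries, and set
\begin{equation}
\omega(\ff)=n^{2-|V(\ff)|-r(\ff)}.
\end{equation}
Thus $\omega(f)=1$, while $\omega(f,g)$ is $1/n$ if $f$ and $g$ meet and $n^{-2}$ otherwise. Also $\sum_h\omega(\ff,h)=O(\omega(\ff))$ for lists of bounded length. Call a smooth function $U$ on $[0,1]^E$ tame if
\begin{align}
|\partial_{f_1}\cdots\partial_{f_k}U|&\le L\,\omega(\ff)\qquad(1\le k\le5),\label{A}\\
\nabla^2U&\preceq I.\label{B}
\end{align}
In this section $U$ is tame, $n$ is large, and implied constants depend only on $L$.

Let $\Ent(t)=-t\log t-(1-t)\log(1-t)$ and $\lambda(t)=e^t/(1+e^t)$. Take a set $A\subseteq E$ of unrevealed pairs and values $z\in[0,1]^{E\setminus A}$. Since $\Ent''\le-4$, the function $U(p)+\sum_{f\in A}\Ent(p_f)$ is strongly concave on the set where $p=z$ off $A$. Its maximizer $p$ is the unique solution of
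\begin{equation}
\label{fixed}
p_f=\lambda(\partial_fU(p))\qquad(f\in A),
\end{equation}
and these coordinates are bounded away from $0$ and $1$. Write $u_\ff=\partial_{f_1}\cdots\partial_{f_k}U(p)$ and $K=\nabla^2U(p)$. Let $D$ be diagonal with $D_f=p_f(1-p_f)\mathbf 1_{\{f\in A\}}$. Define $\Phi_A(z)=\Phi^0+\Phi^1+\Phi^2$ by
\begin{equation}
\label{Phi}
\Phi^0=U(p)+\sum_{f\in A}\Ent(p_f),\qquad
\Phi^1=-\frac12\log\det(I-DK),\qquad
\Phi^2=\frac12\sum_{T}u_T^2\prod_{f\in T}D_f,
\end{equation}
where $T$ runs over triangles, regarded as sets of three pairs. Note that $\Phi_\varnothing=U$. We will show that $\Phi_A$ is the conditional log partition function up to $O(1)$. The first step is an entrywise bound on the linear response, obtained by a decomposition of Faddeev type.

\begin{lemma}
\label{resolvent}
The matrix $R=(I-DK)^{-1}$ exists, and $R_{fg}=\delta_{fg}+O(\omega(f,g))$.
\end{lemma}

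\begin{proof}
Put $J=D^{1/2}KD^{1/2}$. By (\ref{B}), $J\preceq I/4$, so $G=(I-J)^{-1}$ has norm at most $4/3$, and $R=I+D^{1/2}GD^{1/2}K$. Since $\sum_h\omega(f,h)\omega(h,g)=O(\omega(f,g))$, it suffices to prove the bound for $G$.

For a vertex $i$, obtain $J_i$ from $J$ by keeping only the entries with $i\in f\cap g$ and halving the diagonal. Then $J_i\preceq I/2$, and $J_0=J-\sum_iJ_i$ has entries $O(n^{-2})$. The rows of $J_i$ have Euclidean norm $O(n^{-1/2})$. Hence
\[
S_i=(I-J_i)^{-1}-I=J_i+J_i(I-J_i)^{-1}J_i
\]
has entries $O(1/n)$, supported where $i\in f\cap g$. With $S=I+\sum_iS_i$ we have
\[
(I-J)S=I-W,\qquad W=J_0S+\sum_{i\ne j}J_iS_j.
\]
The $(f,g)$ entry of $J_iS_j$ is a single product, through the pair $ij$, and it vanishes unless $i\in f$ and $j\in g$. As $S$ has bounded absolute row and column sums, $W$ and $SW$ have entries $O(n^{-2})$. From $G=S+GW$ and its transpose we get $G=S+SW+W^{\mathsf T}GW$. The columns of $W$ have Euclidean norm $O(1/n)$, so the last term also has entries $O(n^{-2})$.
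\end{proof}

Now fix $A$, a pair $e\notin A$, and the values off $A\cup\{e\}$. Let the value $s\in[0,1]$ at $e$ vary. By Lemma \ref{resolvent} and the implicit function theorem, $p$ is smooth in $s$. Primes denote derivatives in $s$, and we set $\theta(\ff)=n^{-|e\setminus V(\ff)|}$.

\begin{lemma}
\label{derivs}
We have $p_f'=O(\theta(f))$ and $p_f''=O(\theta(f)/n)$. For lists of length $1$, $2$ or $3$,
\begin{gather}
u_\ff'=O(\omega(\ff)\theta(\ff)),\qquad u_\ff''=O(\omega(\ff)\theta(\ff)/n),\label{u1}\\
u_\ff'=u_{\ff,e}+O(\omega(\ff)/n).\label{u2}
\end{gather}
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}
\label{sums}
\sum_h\omega(\ff,h)\theta(h)=O(\omega(\ff)\theta(\ff)),\qquad
\sum_{h,k}\omega(\ff,h,k)\theta(h)\theta(k)=O(\omega(\ff)\theta(\ff)/n).
\end{equation}
Let $S=V(\ff)$. There are $O(n^j)$ choices of $h,k$ for which $h\cup k$ has exactly $j$ vertices outside $S\cup e$. For these, $\omega(\ff,h,k)\le\omega(\ff)n^{-j-|(h\cap e)\setminus S|}$, with a further factor $1/n$ if $h=k$. Moreover $n^{-|(h\cap e)\setminus S|}\theta(h)\le\theta(\ff)$. By symmetry we may assume $\theta(k)\le\theta(h)$, and then either $\theta(k)\le1/n$ or $h=k=e$. This proves the second bound. The first follows by omitting $k$.

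Let $\delta_e$ be the unit vector at $e$. Differentiating (\ref{fixed}) gives $p'=\delta_e+DKp'$, so $p'=R\delta_e$ has the stated size. Since $u_\ff'=\sum_hu_{\ff,h}p_h'$, the first bound in (\ref{u1}) follows from (\ref{sums}). So does (\ref{u2}), because $p_e'=1$ and $p_h'=O(1/n)$ for $h\ne e$. A second differentiation gives $p''=DKp''+b$, where $b$ vanishes off $A$ and
\[
b_f=D_f'u_f'+D_f\sum_{h,k}u_{f,h,k}\,p_h'p_k'=O(\theta(f)^2+\theta(f)/n)=O(\theta(f)/n)\qquad(f\in A).
\]
Lemma \ref{resolvent} and (\ref{sums}) now bound $p''=Rb$. They also bound $u_\ff''=\sum_hu_{\ff,h}p_h''+\sum_{h,k}u_{\ff,h,k}p_h'p_k'$.
\end{proof}

The exact log partition function satisfies a recursion when one pair is revealed. The next proposition shows that $\Phi$ satisfies it with an error small enough to be summed over all pairs.

\begin{proposition}
\label{step}
For $e\notin A$ and $z\in[0,1]^{E\setminus(A\cup\{e\})}$,
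\begin{equation}
\log\big(e^{\Phi_A(z,0)}+e^{\Phi_A(z,1)}\big)=\Phi_{A\cup\{e\}}(z)+O(n^{-2}).
\end{equation}
\end{proposition}

\begin{proof}
We estimate the derivatives of the three terms of $\Phi(s)=\Phi_A(z,s)$. We use repeatedly that $\sum_{|S|=k}n^{-|e\setminus S|}=O(n^{k-2})$ and that $\theta(f)\le1/n$ for $f\in A$.

Write $g=\Phi^0$. By (\ref{fixed}), $g'=u_e$. Then (\ref{u2}) gives $g''=O(1/n)$ and $u_{e,h}'=O(n^{-2})$ for every $h$. Hence
\[
g'''=\sum_h\big(u_{e,h}'p_h'+u_{e,h}p_h''\big)=O(n^{-2}).
\]

For a triangle $T\subseteq A$ we have $\theta(T)\le1/n$. By Lemma \ref{derivs}, its term in $\Phi^2$ has first derivative $O(n^{-2}\theta(T))$ and second derivative $O(n^{-3}\theta(T))$. Thus $(\Phi^2)'=O(1/n)$ and $(\Phi^2)''=O(n^{-2})$.

For $\Phi^1$ we may restrict $X=DK$ and $R$ to $A\times A$. Then
\[
2(\Phi^1)'=\tr(RX'),\qquad 2(\Phi^1)''=\tr(RX'')+\tr\big((RX')^2\big).
\]
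By Lemma \ref{derivs}, $X_{fg}'$ and $nX_{fg}''$ are $O(\omega(f,g)\theta(f,g))$. Sorting by $|f\cup g|$ gives
\begin{equation}
\label{trace}
\sum_{f,g}\big(\delta_{fg}+\omega(f,g)\big)\omega(f,g)\theta(f,g)=O(1/n).
\end{equation}
So $(\Phi^1)'=O(1/n)$ and $\tr(RX'')=O(n^{-2})$.

Write $X'=Y+N$, where $Y_{fg}=D_fu_{e,f,g}$ if $\{e,f,g\}$ is a triangle and $Y_{fg}=0$ otherwise. Every entry of $N$ is $O(n^{-2})$. For triangles this follows from (\ref{u2}), and otherwise $\omega(f,g)\theta(f,g)\le n^{-2}$. The Frobenius norm satisfies $\|N\|_F^2=O(n^{-2})$: there are $O(n^2)$ entries with $e\subseteq f\cup g$, and the others have $\theta(f,g)\le1/n$, so (\ref{trace}) applies to them. The matrix $Y$ has $O(n)$ nonzero entries, of size $O(1/n)$ and in distinct columns. By Lemma \ref{resolvent}, the matrix $RX'-Y=RN+(R-I)Y$ therefore has entries $O(n^{-2})$ and Frobenius norm $O(1/n)$. It follows that $\tr((RX')^2)=\tr Y^2+O(n^{-2})$, that is,
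\[
(\Phi^1)''=\Delta+O(n^{-2}),\qquad \Delta=\sum_{\text{triangles }\{e,f,g\}}u_{e,f,g}^2D_fD_g.
\]
Here $\Delta=O(1/n)$, and $\Delta'=O(n^{-2})$ by (\ref{u2}).

Let $s_*$ be the coordinate at $e$ of the maximizer for $A\cup\{e\}$. That maximizer equals $p(s_*)$, and $s_*=\lambda(g'(s_*))$. Put $v=s_*(1-s_*)$, and let $\xi$ be Bernoulli with mean $s_*$, so that $\PR(\xi=s)=\exp\big(g'(s_*)(s-s_*)-\Ent(s_*)\big)$. Then
\[
e^{\Phi(0)}+e^{\Phi(1)}=e^{\Phi(s_*)+\Ent(s_*)}\,\ER e^{\rho(\xi)},\qquad \rho(s)=\Phi(s)-\Phi(s_*)-g'(s_*)(s-s_*).
\]
By the estimates above, $\rho(s)=a(s-s_*)+\frac12(g''+\Delta)(s_*)(s-s_*)^2+O(n^{-2})$ with $a=O(1/n)$. Hence
\[
\log\ER e^{\rho(\xi)}=\tfrac12v\,(g''+\Delta)(s_*)+O(n^{-2}).
\]
On the other hand, adding $e$ to $A$ increases $\Phi^0$ by $\Ent(s_*)$ and $\Phi^2$ by $v\Delta(s_*)/2$. It adds $v\delta_e\delta_e^{\mathsf T}$ to $D$, which multiplies $\det(I-DK)$ by $1-v(KR)_{ee}=1-vg''(s_*)$. So it increases $\Phi^1$ by $vg''(s_*)/2+O(n^{-2})$, and the two sides agree.
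\end{proof}

Multiplying over the pairs of $A$ gives a sampler.

\begin{corollary}
\label{seq}
Let $z\in\{0,1\}^{E\setminus A}$. Remove the pairs from $A$ one at a time, giving each the value $0$ or $1$ with probability proportional to the resulting value of $e^\Phi$. Then every graph $x$ extending $z$ is produced with probability $\exp(U(x)-\Phi_A(z)+O(1))$.
\end{corollary}

We also need to know how $\Phi$ depends on a vector $\zeta$ of parameters. All balls below are taken in the supremum norm.

\begin{lemma}
\label{holo}
Let $\zeta_0$ be real. Suppose that $U(\zeta,x)$ is holomorphic on the complex $\varrho$-neighborhood of $\{\zeta_0\}\times[0,1]^E$, is real at real points, and satisfies $|U|\le Ln^2$ and (\ref{A}) there. Suppose that $U(\zeta_0,\cdot)$ is tame. Then for some $c=c(L,\varrho)>0$, there is a holomorphic function on the ball of radius $c$ about $\zeta_0$, bounded by $O_{L,\varrho}(n^2)$, that equals $\Phi_A(z)$ at each real $\zeta$ for which $U(\zeta,\cdot)$ is tame. It is invariant under every simultaneous permutation of vertices and parameters that preserves $U,A,z$ and $\zeta_0$.
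\end{lemma}

\begin{proof}
Let $p_0,X_0,R_0$ be the values of $p,X,R$ at $\zeta_0$, with the matrices restricted to $A$. Let $\Psi(\zeta,p)$ be the right side of (\ref{fixed}). Cauchy's estimate on complex lines shows that $\partial_fU$ is Lipschitz, and then that $\Psi$ is holomorphic with bounded first and second derivatives on a ball of fixed radius about $(\zeta_0,p_0)$. These bounds do not depend on the dimension.

The map $p\mapsto p+R_0(\Psi(\zeta,p)-p)$ has derivative $R_0(\partial_p\Psi-X_0)$, which vanishes at $(\zeta_0,p_0)$. By Lemma \ref{resolvent}, $R_0$ is bounded on $\ell^\infty$. So the map is a contraction of the ball of small radius $c_1$ about $p_0$, provided $\|\zeta-\zeta_0\|_\infty<c$ with $c$ small compared to $c_1$. Its fixed point solves (\ref{fixed}), is holomorphic in $\zeta$, is real for real $\zeta$, and respects the stated symmetries.

Insert this fixed point in (\ref{Phi}). The terms $\Phi^0$ and $\Phi^2$ are holomorphic and $O(n^2)$. Each $X_{fg}/\omega(f,g)$ is a bounded holomorphic function of $(\zeta,p)$, so $X_{fg}-(X_0)_{fg}=O(c_1\omega(f,g))$. For small $c_1$, the matrix $R_0(X-X_0)$ then has norm at most $1/2$ on $\ell^\infty$. Thus $\log\det(I-R_0(X-X_0))$ is holomorphic and $O(n^2)$. Finally $\log\det(I-X_0)=O(n^2)$, since the eigenvalues of $I-X_0$ lie between $3/4$ and a constant.
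\end{proof}

\section{Fast sampling for analytic models}
\label{fast}
In this section we treat an analytic model of order $M$, taking $M\ge2$ to be an integer. Its Hamiltonian need not be tame. We will give each vertex a bounded number of extra weights, conditionally on which it becomes tame. Implied constants may depend on the model, but the named constants $C_0,C_1,\delta,m,q,\kappa$ and the function $\psi$ depend only on $M$.

By a density we mean a sum of boundedly many polynomials $n^{-|V(F)|}\sum_\phi a_\phi\prod_{ab\in E(F)}x_{\phi(a)\phi(b)}$, with fixed simple graphs $F$ and bounded $a_\phi$. Thus $H/n^2$ is a density. Let $\widetilde G$ be the multilinear polynomial that agrees with a density $G$ on graphs. Only maps $\phi$ whose image contains $V(\ff)$ contribute to $\partial_\ff G$, and only non-injective maps contribute to $G-\widetilde G$. Therefore, for $\|x\|_\infty\le2$ and any list of bounded length, possibly empty,
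\begin{equation}
\label{density}
\partial_\ff G,\ \partial_\ff\widetilde G=O(n^{-|V(\ff)|}),\qquad \partial_\ff(G-\widetilde G)=O(n^{-|V(\ff)|-1}).
\end{equation}
Summing along rows, $n^2\nabla^2G$ has operator norm $O(1)$ and $n^2\nabla^2(G-\widetilde G)$ has operator norm $O(1/n)$.

Let $\bar w$ be $w$ rounded to multiples of $n^{-2}$, which changes $H$ by $O(1)$. Divide the range of the first $\min(M,d)$ coordinates into small cubes, and let $\chi_i$ be the cube of $\bar w_i$. Given distinct vertices $a_1,\dots,a_m$, called hubs, the type of vertex $i$ in a graph $x$ is $\sigma_i=(\chi_i,x_{ia_1},\dots,x_{ia_m})$. Let $q$ be the number of possible types. A frame consists of the hubs, a symmetric $q\times q$ matrix with entries in $\{0,1/m,\dots,1\}$, and a level $t\in n^{-1}\mathbb Z\cap[0,2\delta]$. Let $P$ be the $n\times n$ matrix whose $(i,j)$ entry is the $(\sigma_i,\sigma_j)$ entry of the matrix in the frame.

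Hold the frame and the types fixed, and let $x$ range over $[0,1]^E$. With $c=x^2/n$ and $\Gamma_{ij}=\mathbf 1_{\{\chi_i=\chi_j\}}$, define
\begin{gather*}
\tau_0(x)=n^{-4}\tr\big((x-P)^4\big),\qquad T(x)=\frac1{Mn^2}\sum_{k=1}^M\sum_{i,j}\Gamma_{ij}c_{ij}^k,\qquad \tau=\tau_0+\delta T,\\
\deg_{ib}(x)=\frac1n\sum_{j:\,\sigma_j=b}x_{ij}.
\end{gather*}
Note that $0\le T\le1$ and that $\tau$ is a density. The extra weights are numbers $y_{ib}\in n^{-1}\mathbb Z\cap[-1,2]$, one for each vertex $i$ and type $b$. Set
\begin{equation}
\label{U}
U(x)=\widetilde H(\bar w,x)-\kappa n\sum_{i,b}\big(\deg_{ib}(x)-y_{ib}\big)^2-n^2\psi(\widetilde\tau(x)-t),
\end{equation}
where $\psi(s)=\eta\big(\beta^{-1}(e^{\beta s}-1)-s\big)$ for constants $\eta,\beta>0$. This function is non-negative and convex, with $\psi'\ge-\eta$, and it is comparable to $s^2$ on bounded sets. The first penalty in (\ref{U}) will give concavity when $x$ is near $P$, and the second when it is far.

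\begin{lemma}
\label{tame}
The cubes and constants can be chosen, depending only on $M$ and with $m\ge81/\delta$, so that $U$ is tame for large $n$, uniformly in the frame, the types and the weights.
\end{lemma}

\begin{proof}
The first two terms of (\ref{U}) satisfy (\ref{A}), by (\ref{density}) and by direct differentiation. A derivative of the third is a sum over partitions of the list $\ff$ into blocks $\mathbf b$, and each summand is $O(n^{2-\sum_{\mathbf b}|V(\mathbf b)|})$. By multilinearity, the summand vanishes if some block contains a repeated pair. A list of length at most five has at most two repeated pairs, and we may choose distinct endpoints for them. If a pair occurs $j$ times, its chosen endpoint is counted in at least $j$ blocks. So $\sum_{\mathbf b}|V(\mathbf b)|\ge|V(\ff)|+r(\ff)$, which gives (\ref{A}).

To prove (\ref{B}), take a direction $V\in\mathbb R^E$, write $|V|^2=\sum_fV_f^2$, and put
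\[
Q=\frac1n\sum_{k=0}^{M-1}\sum_{i,j}\Gamma_{ij}c_{ij}^k(V^2)_{ij}
=\sum_{k=0}^{M-1}\sum_\chi n^{-1-k}\sum_{i,l_1,\dots,l_k}\Big(\sum_{j:\,\chi_j=\chi}V_{ij}x_{jl_1}\cdots x_{jl_k}\Big)^2 .
\]
The form $\nabla^2H[V,V]$ is a sum, over graphs $F$ and ordered pairs of distinct edges $e_1,e_2$ of $F$, of terms in which $V$ replaces $x$ on $e_1$ and $e_2$. Replace each $\alpha_F$ by a function of the cubes. If the cubes are small, Cauchy--Schwarz bounds the total error by $|V|^2/4$. In each remaining term, choose an endpoint of $e_1$ that is not on $e_2$, and sum first over its image $j$, one cube at a time. This produces the inner sums in $Q$. By Cauchy--Schwarz the term is at most a constant times $\sqrt Q\,|V|$. Hence
\begin{equation}
\label{HQ}
\nabla^2H[V,V]\le\tfrac12|V|^2+C_0Q.
\end{equation}

The function $\tau_0$ is convex, being a power of a Schatten norm. Since $c_{ij}\ge0$ and $\nabla^2c[V,V]=2V^2/n$, we have $n^2\nabla^2T[V,V]\ge2Q/M$. Thus, for $\delta\le1$,
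\begin{equation}
\label{tauQ}
2\delta Q/M\le n^2\nabla^2\tau[V,V]\le C_1|V|^2.
\end{equation}
Let $\widehat Q$ be given by the first formula for $Q$, with $\hat c=P^2/n$ in place of $c$. As $\|x-P\|_{\mathrm{op}}\le n\tau_0^{1/4}$, we have $\|c-\hat c\|_F\le2n\tau_0^{1/4}$. Moreover $\Gamma_{ij}\hat c_{ij}^k$ lies in $[0,1]$ and depends only on the types of $i$ and $j$. Therefore
\begin{equation}
\label{Qhat}
|Q-\widehat Q|\le4M^2\tau_0^{1/4}|V|^2,\qquad \widehat Q\le Mqn\sum_{i,b}\deg_{ib}(V)^2.
\end{equation}

Choose $\delta\le1$ with $4M^2C_0(4\delta)^{1/4}\le1/8$. Then take $m=\lceil81/\delta\rceil$, $\kappa=C_0Mq$ and $\eta=1/(8C_1)$, and take $\beta$ so large that $\psi'(\delta)\ge C_0M/\delta$. The tildes change the Hessians by $O(1/n)$ in operator norm, and the term containing $\psi''$ has the favorable sign.

If $\tau_0(x)\ge4\delta$, then $\widetilde\tau(x)-t\ge\delta$. By (\ref{tauQ}), the second penalty absorbs the term $C_0Q$ in (\ref{HQ}). If $\tau_0(x)<4\delta$, then by (\ref{Qhat}) the first penalty absorbs $C_0Q$ up to $|V|^2/8$, and by (\ref{tauQ}) the second penalty adds at most $|V|^2/8$. In both cases $\nabla^2U[V,V]\le(3/4+O(1/n))|V|^2$.
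\end{proof}

Next we check that summing over the extra variables recovers the original measure up to a bounded factor. For a graph $x$, let $u(w,x)$ be the sum of $\exp(U(x)-H(\bar w,x))$ over all frames and all $y$, where the types are read from $\bar w$, $x$ and the hubs. Put $\vartheta=\sum_{j\in\mathbb Z}e^{-\kappa j^2/n}$ and $u_0=n^m\vartheta^{qn}$.

\begin{lemma}
\label{cover}
Uniformly in $w$ and $x$, we have $u(w,x)=\Theta(u_0)$.
\end{lemma}

\begin{proof}
Since $\deg_{ib}(x)\in n^{-1}\mathbb Z\cap[0,1]$, the sum over $y$ contributes $(1+o(1))\vartheta^{qn}$. The sum of $e^{-n^2\psi(\tau-t)}$ over levels is always $O(1)$, and it is $\Omega(1)$ when $\tau\le2\delta$. So it suffices to show that at least half of the choices of hubs admit a matrix with $\tau_0(x)\le\delta$.

Let $\check c_{ij}=m^{-1}\sum_kx_{ia_k}x_{ja_k}$. For uniformly random hubs, $\check c_{ij}$ has mean $c_{ij}$ and variance at most $1/(4m)$. Hence $\|c-\check c\|_F^2\le n^2/m$ with probability at least $1/2$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each type. Then $\Pi\check c=\check c$, so the Schatten $4$-norm satisfies
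\[
\|(I-\Pi)x\|_4^4=n^2\|(I-\Pi)(c-\check c)(I-\Pi)\|_F^2\le n^4/m.
\]
Thus $\|x-\Pi x\Pi\|_4\le2nm^{-1/4}$. Rounding the entries of $\Pi x\Pi$ to multiples of $1/m$ gives an admissible $P$ with $\tau_0(x)\le81/m\le\delta$.
\end{proof}

Fix a frame. A labeling assigns to each vertex a triple $(w_i,\sigma_i,y_i)$, where $w_i$ is an atom of $\nu_i$, the type $\sigma_i$ begins with the cube of $\bar w_i$, and $y_i=(y_{ib})_b$. The types of the hubs must be consistent with a simple graph on the hubs. A labeling determines $U$ and the values $z$ on all pairs that meet a hub. Let $A$ consist of the other pairs, and write $\Phi=\Phi_A(z)$.

The proof of (\ref{A}) in Lemma \ref{tame} remains valid on a fixed complex neighborhood. So Lemma \ref{holo} applies with $\zeta=(\bar w_i,y_i)_{i\text{ not a hub}}$, and gives a constant radius $c_*$. Divide the possible triples $(\sigma_i,\bar w_i,y_i)$ into $O(1)$ cells, in each of which the type is constant and every coordinate varies by at most $c_*/2$. Let $\ell=\lceil2\log_2n\rceil$. The signature of a labeling records, for each cell and each monomial of degree at most $\ell$ in the $d+q$ coordinates $(\bar w_i,y_i)$, the sum of that monomial over the non-hub vertices in the cell.

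\begin{lemma}
\label{moments}
Two labelings with the same frame, hub labels and signature have values of $\Phi$ that differ by $O(1)$. There are $\exp(O((\log n)^{d+q+2}))$ signatures.
\end{lemma}

\begin{proof}
The constant monomials show that both labelings have the same number of vertices in each cell. Since $\Phi$ is unchanged by permuting the non-hub triples, we may assume that every vertex lies in the same cell in both. Let $\zeta_0$ place each vertex at a fixed point of its cell, and take the Taylor polynomial of degree $\ell$ at $\zeta_0$ of the function in Lemma \ref{holo}. By Cauchy's estimate, it approximates $\Phi$ at both labelings within $O(n^22^{-\ell})=O(1)$.

This polynomial is invariant under permutations within cells. It is therefore a linear combination of sums, over distinct vertices in prescribed cells, of products of monomials of total degree at most $\ell$. Inclusion--exclusion over coincidences of the vertices expresses each such sum as a polynomial in the signature. So the Taylor polynomial has the same value at both labelings. Finally, a signature has $O(\ell^{d+q})$ entries, each a multiple of $n^{-2\ell}$ of size at most $2^\ell n$.
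\end{proof}

\begin{theorem}
\label{fastthm}
For each $M$ there is a constant $C$ such that the following holds for every analytic model of order $M$ and any dimension $d$. After a deterministic computation taking time $O(\exp((\log n)^{d+C}))$, exact samples from $\pi$ can be drawn in expected polynomial time each. Moreover, $Z$ can then be estimated within a factor $1\pm\varepsilon$, with probability $3/4$, in time polynomial in $n$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Bounded $n$ is handled by enumeration. There are polynomially many frames, and polynomially many labels for each vertex. Fix a frame and the hub labels. The signature is a sum over vertices. So dynamic programming, adding one vertex at a time, computes the total $\nu$-weight of the partial labelings with each partial signature. Running the resulting tables backwards produces a labeling with any given signature, with probability proportional to $\nu(w)$.

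For each signature that occurs, compute $\Phi$ at one representative and call the value $\widehat\Phi$. Let $\widehat Z$ be the sum of $\nu(w)e^{\widehat\Phi}$ over all frames and labelings. By Lemma \ref{moments}, all this fits in the stated time with $C=q+3$.

To make a proposal, draw a frame and a labeling with probability $\nu(w)e^{\widehat\Phi}/\widehat Z$, and then draw the remaining edges by Corollary \ref{seq}. With random access to the stored tables and their partial sums, this takes polynomial time. The outcomes correspond bijectively to quadruples (frame, $y$, $w$, $x$). By Corollary \ref{seq} and Lemma \ref{moments}, an outcome has a known probability $\QR=\Theta(\nu(w)e^{U(x)}/\widehat Z)$. Assign it the importance weight
\[
\mathcal R=\frac{\nu(w)\exp\big(U(x)+H(w,x)-H(\bar w,x)\big)}{u(w,x)\,\QR}.
\]
This is computable in polynomial time, because the sum over $y$ in $u(w,x)$ factorizes. By Lemma \ref{cover}, $\mathcal R=\Theta(\widehat Z/u_0)$. By the definition of $u$, the sum of $\QR\mathcal R$ over frames and $y$ equals $\nu(w)e^{H(w,x)}$. Accepting with probability a small constant times $\mathcal Ru_0/\widehat Z$ therefore gives an exact sample after $O(1)$ proposals on average. The mean of $O(\varepsilon^{-2})$ independent copies of $\mathcal R$ estimates $Z$.

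It remains to account for precision. The maximizer $p$ lies in a box on which its objective is uniformly smooth and strongly concave. Projected gradient ascent thus computes $p$, and with it $\Phi_A$, in time polynomial in $n$ and the number of bits. The numbers $e^{\widehat\Phi}$ are needed only up to a constant factor, and the edge probabilities up to a factor $1+O(n^{-2})$. We take them rational, so that $\QR$ is known exactly. The acceptance test compares a uniform variable with a computable number, one bit at a time, in expected polynomial time.
\end{proof}

\section{Slow sampling in high dimension}
\label{slow}
In this section we show that the exponent $d$ in Theorem \ref{fastthm} is necessary. Apart from the notation of Section \ref{intro}, symbols are assigned afresh. Fix $d\ge10$ and put $s=d-6$ and $r=d-8$. Implied constants may depend on $d$, and on the number $\gamma$ introduced below.

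Write the weight of vertex $i$ as $(\kappa_i,\varepsilon_i,\theta_{i1},\theta_{i1}',\theta_{i2},\theta_{i2}',v_i)$, where $v_i\in[0,1]^s$ is its position. Our instances have $n=3n_0$ vertices, divided into classes $S_0,S_1,S_2$ of size $n_0$ on which $\kappa_i=0,1,-1$. For $l\in S_0$ and $i\in S_k$ with $k=1,2$, put
\begin{equation}
\label{field}
\xi_{il}=2x_{il}-1,\qquad h_{il}=\theta_{lk}|v_i-v_l|^2+\theta_{lk}'.
\end{equation}
The Hamiltonian is $H=H_0+W$, where
\begin{equation}
\label{hard}
H_0=\sum_{i\in S_1\cup S_2}\bigg(\sum_{l\in S_0}h_{il}\xi_{il}+\frac1{n_0}\Big(\sum_{l\in S_0}\xi_{il}\Big)^2\bigg),\qquad
W=\frac1{n_0}\sum_{l\in S_0}\varepsilon_l\sum_{i\in S_1}\xi_{il}\sum_{j\in S_2}\xi_{jl}.
\end{equation}
The indicators of the classes are quadratic polynomials in $\kappa_i$. Expanding (\ref{hard}) therefore shows that, up to an explicit additive constant, $H$ comes from one fixed model consisting of an edge and a two-star with polynomial coefficients. The two-star coefficient involves only the first two coordinates and does not depend on $d$. So the order of the model is an absolute constant.

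Under $H_0$, the edges at each vertex of $S_1\cup S_2$ form a low temperature Curie--Weiss system, whose two phases will serve as a spin. The vertices of $S_0$ will couple these spins along the bonds of the grid $[m]^s$. For couplings $J$ on the bonds, set
\[
\mathcal J(\sigma)=\sum_{\text{bonds }\beta=\{a,a'\}}J_\beta\sigma_a\sigma_{a'},\qquad J_*=\max_{\sigma\in[-1,1]^{[m]^s}}\mathcal J(\sigma).
\]
By multilinearity, the maximum is attained at a vector of signs.

\begin{lemma}
\label{grid}
Let $G$ be a multigraph with $K\ge1$ edges, and suppose that $m^r\ge2K$ and $m\ge6r$. In time polynomial in $m^s$, one can find integer couplings with $|J_\beta|\le m^s$ such that $J_*$ determines the size of the maximum cut of $G$.
\end{lemma}

\begin{proof}
Every permutation of $[m]^r$ is a product of $2r-1$ permutations, each changing only one specified coordinate \cite{Ben}. Indeed, a permutation of $[m]\times Y$ defines an $m$-regular bipartite multigraph on two copies of $Y$. A proper edge coloring with $m$ colors factors it into a change of the first coordinate, a change of the $Y$ coordinate, and another change of the first coordinate. Now induct on $r$. The coloring can be found in polynomial time.

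Fix a Hamiltonian path of $[m]^r$. Give the half-edges of $G$ distinct sources on it, so that the half-edges at each vertex are consecutive. Give them distinct targets, so that the two halves of each edge are consecutive. Extend the map from sources to targets to a permutation, and factor it as above.

Call the last two coordinates of $[m]^s$ the height and the floor. Place the sources at height $1$ on the first floor. We route a factor that changes coordinate $j$ through three further floors. On the first of them, the path at $a\in[m]^r$ rises to height $a_j$. On the second it travels in direction $j$ to its new location. On the third it returns to height $1$. Different paths occupy different columns on the first and third floors. On the second, they occupy different lines or different heights. We thus obtain disjoint paths from the sources to the targets, which we place on floor $6r-1$.

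Put coupling $K+1$ on the bonds of these paths, and on the bonds joining consecutive sources that belong to the same vertex of $G$. Put coupling $-1$ on the bond joining the two targets of each edge, and $0$ elsewhere. The $N$ strong bonds form one tree for each non-isolated vertex of $G$. Violating one of them costs more than the weak bonds can repay. Hence $J_*=(K+1)N-K+2\operatorname{maxcut}(G)$.
\end{proof}

From now on $m$ is even and large. A vertex of $S_0$ must act on a single bond, although its fields (\ref{field}) vary slowly across the grid. We achieve this by cancellation among many vertices. For a site $a$ and a bond $\beta$ with midpoint $\bar\beta$, let
\begin{equation}
\label{t}
t(a,\beta)=\frac{|a-\bar\beta|^2-1/4}{sm^2}.
\end{equation}
This vanishes if $a\in\beta$, and otherwise lies in $[\Delta,1]$, where $\Delta=1/(sm^2)$. Let $b_*$ be the positive solution of $b=2\tanh b$. Call $b$ good if $\big||b|-b_*\big|\le m^{-5s}$, and put $\bar h=m^{-11s}$.

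\begin{definition}
\label{seldef}
A selector of cost $B$ is a family of affine functions $h_\eta$ and numbers $\mu_\eta$, indexed by $\eta\in\{-1,1\}^D$, with the following properties. We have $h_{-\eta}=-h_\eta$ and $|h_\eta|\le\bar h$ on $[0,1]$. The numbers $4^D$, $|\mu_\eta|$ and $1/\bar h$ are at most $B$. For all good $b$, sites $a$ and bonds $\beta$,
\begin{equation}
\label{select}
\sum_\eta\mu_\eta\tanh\big(b+h_\eta(t(a,\beta))\big)=\sgn(b)\mathbf 1_{\{a\in\beta\}}+O(m^{-4s}).
\end{equation}
\end{definition}

\begin{lemma}
\label{selector}
There is an explicit selector with $\log B=O(m\log^3m)$.
\end{lemma}

\begin{proof}
Write $b_*+i\pi/2=\rho e^{i\vartheta}$, where $0<\vartheta<\pi/2$. For $j\ge1$, the partial fraction expansion of $\tanh$ gives
\[
\tanh^{(j)}(b)=(-1)^jj!\sum_{k\in\mathbb Z}\big(b-i\pi(k+\tfrac12)\big)^{-j-1}.
\]
As $j\to\infty$, the sum at $b_*$ equals $\rho^{-j-1}(2\cos((j+1)\vartheta)+o(1))$. Since $\sin2\vartheta\ne0$, the cosine is bounded away from zero for at least one of any two consecutive even values of $j$. So we can choose an even $D=m\log^2m+O(1)$ with $|\tanh^{(D)}(b_*)|=\Theta(D!\,\rho^{-D})$. The expansion also gives $\tanh^{(D+1)}(b)=O((D+1)!\,\rho^{-D})$ for $|b-b_*|\le1/D$. As $\tanh^{(D)}$ is odd, it follows that
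\begin{equation}
\label{ratio}
\frac{\tanh^{(D)}(b+z)}{\tanh^{(D)}(b_*)}=\sgn(b)+O(Dm^{-5s})\qquad\text{for good }b\text{ and }|z|\le\bar h.
\end{equation}

With $T_D$ the Chebyshev polynomial, let
\[
\Pi(t)=T_D\Big(\frac{1+\Delta-2t}{1-\Delta}\Big)\Big/T_D\Big(\frac{1+\Delta}{1-\Delta}\Big)=\prod_{j=1}^DL_j(t),\qquad L_j(t)=1-t/t_j.
\]
The roots $t_j$ lie in $[\Delta,1]$, so $|L_j|\le1/\Delta$ on $[0,1]$. We have $\Pi(0)=1$, and $|\Pi|\le2e^{-2D\sqrt\Delta}\le m^{-4s}$ on $[\Delta,1]$. Put $h=\bar h\Delta/D$ and
\begin{equation}
\label{probes}
h_\eta=h\sum_j\eta_jL_j,\qquad \mu_\eta=\frac{\eta_1\cdots\eta_D}{(2h)^D\tanh^{(D)}(b_*)}.
\end{equation}
Applying the fundamental theorem of calculus in each $\eta_j$ gives
\begin{equation}
\label{difference}
\sum_\eta\mu_\eta\tanh(b+h_\eta(t))=\Pi(t)\,2^{-D}\int_{[-1,1]^D}\frac{\tanh^{(D)}\big(b+h\sum_jz_jL_j(t)\big)}{\tanh^{(D)}(b_*)}\,dz.
\end{equation}
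Together with (\ref{ratio}), this proves (\ref{select}). Finally, $|\mu_\eta|\le\exp(O(D\log m))$.
\end{proof}

We now make the coupling $W$ weak enough for first order perturbation theory to apply, yet strong enough to overwhelm the entropy of the spins.

\begin{proposition}
\label{reduction}
Fix $0<\gamma<1$. Given integer couplings with $|J_\beta|\le m^s$ and a selector of cost $B$, one can construct in time $B^{O(1)}$ an instance with observed weights on $n=B^{O(1)}$ vertices with the following property. In time $n^{O(1)}$, the value $J_*$ can be recovered from any estimate of $\log Z$ with error at most $n^{2-\gamma}$. It can also be recovered, with probability $1-o(1)$, from one sample of $\pi$.
\end{proposition}

\begin{proof}
Let $N\le sm^s$ be the number of bonds. Take $n_0$ to be the least multiple of $m^sN4^D$ exceeding $B^{100/\gamma}$. Put $\varepsilon=n^{-\gamma/2}$, so that $\varepsilon\le B^{-50}$. Spread $S_1$ evenly over the sites with even coordinate sum, and $S_2$ over the other sites. Each site $a$ then holds $n_1=2n_0/m^s$ vertices, with position $a/m$.

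Spread $S_0$ evenly over the triples $(\beta,\eta,\eta')$. A vertex $l$ with this triple has position $\bar\beta/m$ and $\varepsilon_l=\varepsilon J_\beta\mu_\eta\mu_{\eta'}$, so that $|\varepsilon_l|\le\varepsilon B^3$. Choose its four $\theta$ coordinates so that, for a vertex $i$ at site $a$,
\[
h_{il}=h_\eta(t(a,\beta))\quad(i\in S_1),\qquad h_{il}=h_{\eta'}(t(a,\beta))\quad(i\in S_2).
\]
This is possible with coordinates of size $O(\bar h)$, since $t(a,\beta)$ is an affine function of $|v_i-v_l|^2$ with bounded coefficients. Unused coordinates are set to zero.

Let $\PR_0$ and $Z_0$ be the Gibbs measure and partition function of $H_0$. We claim that for $\lambda\in\{1/2,1,2\}$,
\begin{equation}
\label{mgf}
\log\ER_0e^{\lambda W}=\lambda\Lambda(J_*+o(1)),\qquad\text{where }\Lambda=\frac{\varepsilon n_1^2}{N4^D}=\Omega(\varepsilon n^2B^{-4}).
\end{equation}
Note that $n\le n^{2-\gamma}=o(\Lambda)$.

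Since $e^{y^2/n_0}$ is proportional to $\int e^{by-n_0b^2/4}\,db$, we may extend $\PR_0$ by independent real variables $b_i$, $i\in S_1\cup S_2$. Given these, the $\xi_{il}$ are independent with means $\tanh(b_i+h_{il})$. The density of $b_i$ is proportional to
\[
\exp\Big(-n_0b^2/4+\sum_{l\in S_0}\log\cosh(b+h_{il})\Big).
\]
It is even, because $h_{-\eta}=-h_\eta$. The exponent is within $n_0\bar h$ of $n_0\varphi(b)$, where $\varphi(b)=\log\cosh b-b^2/4$, and $\varphi(b_*)-\varphi(b)=\Theta((|b|-b_*)^2)$. So $b_i$ fails to be good with probability at most
\[
O\big(\exp(2n_0\bar h-\Omega(n_0m^{-10s}))\big)\le e^{-n_0/B}.
\]
Let $\mathcal G$ be the event that at most $nB^{-10}$ of the $b_i$ are not good. Then $\PR_0(\mathcal G^c)\le2^n\exp(-n^2/(3B^{11}))$, whereas $|W|\le\varepsilon B^3n^2$. Thus $\mathcal G^c$ contributes $o(1)$ to $\ER_0e^{\lambda W}$.

Changing one $\xi_{il}$ changes $W$ by at most $2\varepsilon B^3$. Jensen's inequality and the bounded differences inequality give
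\[
\log\ER_0(e^{\lambda W}\mid b)=\lambda\ER_0(W\mid b)+O(\varepsilon^2B^6n^2),
\]
and the error is $o(\Lambda)$. Let $g_{i\beta}$ be the left side of (\ref{select}) for the value $b_i$ and the site of $i$. By conditional independence,
\[
\ER_0(W\mid b)=\Lambda\sum_\beta J_\beta\Big(\frac1{n_1}\sum_{i\in S_1}g_{i\beta}\Big)\Big(\frac1{n_1}\sum_{j\in S_2}g_{j\beta}\Big).
\]
Let $\sigma_a$ be the average of $\sgn(b_i)$ over the vertices at site $a$. On $\mathcal G$, the two averages in the display equal the values of $\sigma$ at the even and odd ends of $\beta$, up to $O(m^{-3s})$. Indeed, (\ref{select}) bounds the error from good vertices. The others contribute $O(nB^{-10}B^2/n_1)=O(B^{-7})$, since always $|g_{i\beta}|\le B^2$. As $\sum_\beta|J_\beta|=O(m^{2s})$, we obtain, uniformly on $\mathcal G$,
\[
\log\ER_0(e^{\lambda W}\mid b)=\lambda\Lambda(\mathcal J(\sigma)+o(1)).
\]
Since $\mathcal J(\sigma)\le J_*$ and $J_*\ge0$, this proves the upper bound in (\ref{mgf}). For the lower bound, note that with probability at least $2^{-n}$ all the $b_i$ are good and their signs follow a fixed maximizer of $\mathcal J$.

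Taking $\lambda=1$ gives $\log Z-\log Z_0=\Lambda(J_*+o(1))$. The number $Z_0$ is computable in polynomial time. It is a power of $2$ times a product over $i$, and the factor for $i$ is read off from the coefficients of $\prod_l(e^{h_{il}}z+e^{-h_{il}}z^{-1})$. So the integer $J_*$ is found by rounding. For sampling, Markov's inequality and (\ref{mgf}) give
\begin{align*}
\pi\big(W\ge\Lambda(J_*+\tfrac13)\big)&\le e^{-\Lambda(J_*+1/3)}\,\ER_0e^{2W}/\ER_0e^W=e^{-\Omega(\Lambda)},\\
\pi\big(W\le\Lambda(J_*-\tfrac13)\big)&\le e^{\Lambda(J_*-1/3)/2}\,\ER_0e^{W/2}/\ER_0e^W=e^{-\Omega(\Lambda)}.
\end{align*}
Thus $J_*$ is, with high probability, the integer nearest to $W/\Lambda$ at the sampled graph. Both conclusions survive any change of $H$ by $O(n^{2-\gamma})$. In particular, we may round the $\varepsilon$ and $\theta$ coordinates to $O(\log n)$ bits.
\end{proof}

\begin{theorem}
\label{slowthm}
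Assume ETH. Let $d\ge10$ and $\gamma,\varepsilon>0$. For the edge--two-star model (\ref{hard}) with observed weights, no randomized algorithm running in time $\exp((\log n)^{d-8-\varepsilon})$ samples the model, or estimates $\log Z$ within $n^{2-\gamma}$ with probability $3/4$.
\end{theorem}

\begin{proof}
We may assume $\gamma<1$. Given a multigraph with $K$ edges, take an even $m=\Theta(K^{1/r})$ as in Lemma \ref{grid}. Lemma \ref{selector} and Proposition \ref{reduction} produce an instance with $\log n=O(m\log^3m)$. Either algorithm would then give the size of the maximum cut with probability $3/4-o(1)$, in time
\[
n^{O(1)}+\exp\big(O((m\log^3m)^{r-\varepsilon})\big)=\exp(o(m^r))=2^{o(K)},
\]
where we used $r\ge2$. This contradicts ETH.
\end{proof}

The lower bound does not depend on an exactly balanced choice of weights. The instance uses $O(B^2)$ distinct weights. If we instead observe $n$ iid draws from their empirical law, then with high probability only $O(B^2\sqrt{n\log n})$ vertices differ, after relabeling. This changes $H$ by $O(n^{2-\gamma})$ when $\gamma\le1/4$, and the reduction still succeeds. Sampling is thus just as hard when the observed weights are iid from a law given as input.

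\section{Slower sampling under a threshold rule}
\label{threshold}
In this section we consider a discontinuous edge coefficient, in the spirit of the threshold rule proposed in \cite{DEY}. Take $s=3$, add a radius $\rho_l$ to the weights, and replace the field in (\ref{field}) by
\begin{equation}
\label{thr}
h_{il}=\theta_{lk}\mathbf 1_{\{|v_i-v_l|\le\rho_l\}}+\theta_{lk}'.
\end{equation}
The resulting edge--two-star model has dimension $10$. A threshold resolves polynomially many positions, and the construction of Section \ref{slow} becomes a polynomial time reduction.

\begin{theorem}
\label{thresh}
Let $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm samples the model (\ref{hard}) with fields (\ref{thr}) and observed weights, or estimates $\log Z$ within $n^{2-\gamma}$ with probability $3/4$.
\end{theorem}

\begin{proof}
Take $\rho_l=3/(4m)$. The indicator in (\ref{thr}) equals $1$ exactly when the site $a$ of $i$ lies on the bond $\beta$ of $l$. Replace (\ref{t}) by $t(a,\beta)=\mathbf 1_{\{a\notin\beta\}}$, which is an affine function of this indicator. In (\ref{probes}) take $D=2$, $L_1=L_2=1-t$ and $h=\bar h/2$. Since $\tanh''(b_*)\ne0$, the estimate (\ref{ratio}) holds, and (\ref{difference}) holds with $\Pi(t)=(1-t)^2$. This gives a selector of cost $m^{O(1)}$. The proof of Proposition \ref{reduction} applies unchanged. Together with Lemma \ref{grid} for $r=1$, it reduces the maximum cut problem to either task in polynomial time.
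\end{proof}

\section{Generalizations and future work}
\label{generalizations}
Theorem \ref{fastthm} also yields parameter estimates. A bounded number of free parameters can be stored as frozen coordinates of the weights, so one algorithm covers any compact parameter set. The log likelihood of an observed weighted graph is $O(n^2)$-Lipschitz in the parameters. A search over a grid of mesh $\Theta(\varepsilon n^{-2})$ therefore maximizes it within $\varepsilon$, in time quasi-polynomial in $n$ and polynomial in $1/\varepsilon$.

Several questions remain. We have determined the exponent only up to an additive constant, and the constant in the upper bound grows quickly with the order. We do not know the least dimension in which polynomial time sampling fails, and the case of one real weight per vertex is especially natural. Our hard instances use two-star coefficients of both signs and a growing number of distinct weights. They say nothing about models with non-negative interactions, or with a bounded number of weight values such as the model of \cite{DEY}. Finally, Theorems \ref{slowthm} and \ref{thresh} suggest that the sampling time for a general edge rule is determined by the number of weights that the rule can distinguish at precision $n^{-O(1)}$. It would be interesting to prove this for rules of intermediate smoothness.

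\end{document}
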